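\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bracket}[2]{\langle#1\vert#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

\title{Optimal algorithmic no-cloning bounds for\\ deterministic-control quantum Turing machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemus, Faleiro, Mateus, Paunkovi\'c and Souto proved that one copy of an $n$-qubit state $\rho$ shortens a deterministic-control program computing $\rho\otimes\rho$ to arbitrary precision by at most $2n+2\log n+O(1)$ bits. We determine the largest possible saving up to an additive constant. Among states of rank $R$, with $n$ and $R$ given, it is $\log(2^n-R+1)$: thus $n$ bits for pure states and none for states of full rank. The same bound holds for any given number of input copies, and for preparing an arbitrary state while returning the input intact and uncorrelated. A refinement bounds the saving by $n-S(\rho)+O(\log n)$, where $S$ is the von Neumann entropy. If the copier may announce failure but succeeds with probability at least $p$, the bound $n+O(1)$ holds for every rational $p>1/2$, given $n$ and $p$. At $p=1/2$ no computable bound exists, even for pure qubits. With quantum side information of unrestricted size, the largest saving is $\Theta(2^n)$ for pure states and is unbounded for mixed qubits.
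\end{abstract}

\section{Introduction}

The Kolmogorov complexity of a string is the length of a shortest program that prints it~\cite{LV}. One fixed program turns any string $x$ into $xx$, so a copy of $x$ saves the whole description of $xx$. For quantum states, the no-cloning theorem~\cite{WZ,Dieks,BCFJS} rules out such a program. One can then ask how many bits a copy still saves.

Quantum versions of Kolmogorov complexity were proposed by Vit\'anyi~\cite{Vit}, by Berthiaume, van Dam and Laplante~\cite{BDL}, and by G\'acs~\cite{Gacs}, all of whom studied the complexity of several copies of a state. Epstein~\cite{Eps} obtained a no-cloning theorem for algorithmic mutual information. Recent work determines how many input copies approximate cloning requires~\cite{BCM,FGSS,JSO}. These results measure quantities other than the length of the copier's program.

That length is natural in the deterministic-control quantum Turing machine (dcq-TM) of Mateus, Sernadas and Souto~\cite{MSS}, where a classical program acts on a quantum tape. Lemus, Faleiro, Mateus, Paunkovi\'c and Souto extended the model to mixed states and asked whether copying a state is as hard as computing it. Their answer~\cite[Theorem~5.7]{LFMPS} is that every $n$-qubit state satisfies
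\begin{equation}\label{eq:old}
\K(\rho)\le \K(\rho\otimes\rho\mid\rho)+2n+2\log n+O(1).
\end{equation}
We know of no later improvement. Their proof lists the nearly orthogonal states that one program nearly copies, and describes $\rho$ by its position in the list. This idea is also our starting point. The position takes only $n$ bits, and the factor $2$ in~\eqref{eq:old} comes from the encoding of tuples, so removing that factor alone needs no new idea. We ask instead for the exact saving in terms of the rank and spectrum of $\rho$, and for how far the demands on the copier can be relaxed.

Two relaxations are well known in quantum information. Duan and Guo~\cite{DG} showed that pure states can be copied with heralded failure exactly when they are linearly independent. Jozsa~\cite{Jozsa} showed that, for pairwise non-orthogonal pure states, side information that permits cloning already suffices to prepare the state. His hypothesis cannot be dropped~\cite{Jozsa,AKKI}, and mixed-state analogues are discussed in~\cite{HHHP}. We treat both relaxations in terms of program length.

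\subsection{Overview of results}
All programs must reach arbitrary precision, as in~\cite{LFMPS}. We prove the following.
\begin{itemize}
\item Suppose that a program receives $r$ copies of an $n$-qubit state $\rho$ of rank $R$ and computes $\rho^{\otimes r}\otimes\tau$. Given $n,R,r$, the state $\tau$ has a description that is longer than this program by at most
\[
\log(2^n-R+1)+O(1)
\]
bits. The constant is independent of $r$ and of the size of $\tau$. The bound is attained for all $n,R,r$, with $\tau=\rho$. Theorem~\ref{thm:main} gives a more general formula, also optimal, which uses a known lower bound on some of the eigenvalues.
\item For states of full rank, $\K(\rho\otimes\rho\mid\rho)=\K(\rho\mid n)+O(1)$. For all states, the error term in~\eqref{eq:old} can be replaced by $n-S(\rho)+O(\log n)$, or by $n+(1+o(1))\log n$. It cannot be replaced by $n+\log n+O(1)$ (Corollary~\ref{cor:main}).
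\item Given $n$ and a rational $p>1/2$, the bound $n+O(1)$ holds for heralded copiers that succeed with probability at least $p$. At $p=1/2$, the complexity of a pure qubit is not bounded by any computable function of the length of its copier (Theorem~\ref{thm:herald}).
\item With quantum side information of unrestricted size, a copy of a pure $n$-qubit state saves $\Theta(2^n)$ bits in the worst case. A copy of a mixed qubit can save arbitrarily many (Theorem~\ref{thm:side}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} proves the optimal bound, Section~\ref{sec:herald} treats heralded failure, and Section~\ref{sec:side} treats side information. Section~\ref{sec:disc} discusses what remains open. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithmic complexity in the dcq-TM model}
Fix a universal dcq-TM $\mathsf U$ as in~\cite{LFMPS}, with the identity, Hadamard, phase, $\pi/8$, swap and controlled-not gates. The machine is told the number of qubits of its quantum input. We write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for states of equal size. Logarithms are binary, $N=2^n$, and implicit constants depend only on the reference machine.

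\begin{definition}[Complexity of a state~\cite{LFMPS}]
A program $t$ computes $\tau$ from a string $y$ and a state $\alpha$ if, for every $k\ge1$, the machine $\mathsf U$ halts on classical input $(t,y,k)$ and quantum input $\alpha$ with a quantum output within distance $1/k$ of $\tau$. The least length of such a program is $\K(\tau\mid y;\alpha)$, which is infinite if there is none.
\end{definition}

Empty conditions are omitted. A state in the condition always means one physical copy. For strings and integers, $\K$ is plain Kolmogorov complexity. We use three basic features of the model~\cite{MSS,LFMPS}.

\begin{property}\label{pr:model}\leavevmode
\begin{enumerate}
\item Halting, the circuit applied and the output size depend only on the classical input and the size of the quantum input. A halting run is a channel whose matrix has algebraic entries and can be found by classical simulation.
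\item Given a channel with algebraic entries and a rational $\varepsilon>0$, the machine can find and apply a circuit that simulates it within distance $\varepsilon$ on all inputs. This includes preparing a state from its matrix.
\item Any fixed algorithm can be run on $\mathsf U$ with $O(1)$ extra program bits.
\end{enumerate}
\end{property}

Thus, for fixed $y$ and fixed input size, a program that computes a state defines channels $T_1,T_2,\dots$. By compactness this sequence has a limit point $T$, which we call a \emph{limit channel}. Every pair with $D(T_k(\alpha),\tau)\le1/k$ for all $k$ satisfies $T(\alpha)=\tau$.

\subsection{Fidelity and effective compactness}
The root fidelity $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is multiplicative under tensor products and does not decrease under channels. It satisfies $1-f\le D\le\sqrt{1-f^2}$~\cite{NC}, and
\begin{equation}\label{eq:tr}
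\tr(\rho\sigma)=\|\sqrt\rho\sqrt\sigma\|_2^2\le f(\rho,\sigma)^2\le f(\rho,\sigma).
\end{equation}

A state is \emph{rational} if its entries lie in $\mathbb Q(i)$. Such states are dense. Positivity and trace distance are first-order definable over the reals, so first-order statements about them with algebraic coefficients are decidable~\cite{Tarski}. Together with compactness this gives the following.

\begin{property}\label{pr:search}
Let $\cF_1\supseteq\cF_2\supseteq\cdots$ be compact sets and let $\mathcal O$ be an open set containing their intersection. Then $\cF_j\subseteq\mathcal O$ for some $j$. If the sets are given by first-order formulas with algebraic coefficients, each such inclusion is decidable.
\end{property}

\section{The optimal bound for state cloning}\label{sec:main}

We regard cloning as a special case of preparing a state $\tau$ while returning the input. The states $\tau$ that one program prepares in this way can be arbitrarily close to each other, so a list drawn up at one precision does not identify them. We need an index that stays valid at all precisions.

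\begin{definition}[Marks]
A mark is a pair $(\sigma,j)$ of a rational state and an integer $j\ge1$, called its level. Two marks $(\sigma,j)$ and $(\sigma',j')$ are separated if $D(\sigma,\sigma')>2^{-\min(j,j')}$. A state $\tau$ is a limit state of a set of marks if the set contains marks $(\sigma_i,j_i)$ with $\sigma_i\to\tau$ and $j_i\to\infty$.
\end{definition}

We use two lemmas. The first carries a token argument for binary trees~\cite[Lemma~2]{Ver} over to the trace distance, with no loss in the number of tokens. The second is a quantitative form of the fidelity proof of no-cloning; compare~\cite{BCFJS} and~\cite[Lemma~5.4]{LFMPS}.

\begin{lemma}\label{lem:track}
Suppose that fixed algorithms compute an integer $W$ from $y$ and enumerate, from $(t,y)$, a set of marks whose states all have the same size. If no $W+1$ of the marks are pairwise separated, then every limit state $\tau$ satisfies
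\[
\K(\tau\mid y)\le|t|+\log W+O(1).
\]
\end{lemma}

\begin{lemma}\label{lem:fid}
If a channel $T$ satisfies $D(T(\xi_i),\xi_i\otimes\tau_i)\le\varepsilon$ for $i=1,2$, then
\[
f(\xi_1,\xi_2)\,D(\tau_1,\tau_2)^2\le6\sqrt\varepsilon .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $z=(n,R,a,b,r)$ be a tuple of positive integers with $a\le R\le 2^n$ and $b>n$. Let $\mathcal S_z$ be the set of $n$-qubit states that have rank at least $R$ and at least $a$ eigenvalues greater than $2^{-b}$. Put
\[
W=1+\left\lfloor\frac{2^n-R}{a}\right\rfloor .
\]
\begin{enumerate}
\item[i)] For every $\rho\in\mathcal S_z$, every state $\tau$ and every string $x$,
\[
\K(\tau\mid x,z)\le\K(\rho^{\otimes r}\otimes\tau\mid x,z;\rho^{\otimes r})+\log W+O(1).
\]
\item[ii)] Some $\rho\in\mathcal S_z$ of rank exactly $R$ satisfies
\[
\K(\rho^{\otimes(r+1)}\mid z;\rho^{\otimes r})=O(1),\qquad \K(\rho\mid z)\ge\log W-O(1).
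\]
\end{enumerate}
\end{theorem}

For $a=1$ and $b=n+1$ the eigenvalue condition always holds, and $W=2^n-R+1$.

\begin{proof}
\emph{Proof of statement i).}
Let $t$ be a shortest program for the task on the right-hand side, and let $T_k$ be its channels. The size of $\tau$ can be read from $T_1$. For $i\ge b$ put $\delta_i=4^{-i}/(4N^2)$, and let $k_i$ be the least positive integer with
\[
6\sqrt{2/k_i}\le4^{-i}\delta_i^{\,r}.
\]
Enumerate the mark $(\sigma,j)$, for $j\ge b$, when a rational $n$-qubit state $\omega$ is found such that:
\begin{enumerate}
\item[(a)] $\omega$ has at least $a$ eigenvalues above $2^{-b}$ and at least $R$ eigenvalues above $2^{-j}$;
\item[(b)] $D\bigl(T_{k_i}(\omega^{\otimes r}),\omega^{\otimes r}\otimes\sigma\bigr)<2/k_i$ for all $b\le i\le j$.
\end{enumerate}
Call $\omega$ a witness of the mark. For each large $j$, the pair $(\omega,\sigma)=(\rho,\tau)$ satisfies these finitely many strict inequalities. So do all rational pairs close enough to it. Hence $\tau$ is a limit state, and by Lemma~\ref{lem:track} it suffices to exclude $W+1$ pairwise separated marks.

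Suppose that such marks exist, with levels $j_0\le\dots\le j_W$ and witnesses $\omega_0,\dots,\omega_W$. For $u<v$, both witnesses satisfy (b) at $i=j_u$, and the states of their marks are more than $2^{-j_u}$ apart. Lemma~\ref{lem:fid} gives $f(\omega_u,\omega_v)^r\le\delta_{j_u}^{\,r}$. By~\eqref{eq:tr},
\begin{equation}\label{eq:overlap}
\tr(\omega_u\omega_v)\le\delta_{j_u}\qquad(u<v).
\end{equation}

Let $P_0$ project onto $R$ leading eigenvectors of $\omega_0$. For $v\ge1$, let $P_v$ project onto $a$ leading eigenvectors of $\omega_v$. By (a), $P_0\le2^{j_0}\omega_0$ and $P_v\le2^b\omega_v$ for $v\ge1$. All levels are at least $b$, so~\eqref{eq:overlap} gives
\[
\tr(P_uP_v)\le4^{j_u}\delta_{j_u}=\frac1{4N^2}\qquad(u<v).
\]
Choose an orthonormal basis of the range of each $P_u$. Together these are $R+Wa\ge N+1$ unit vectors whose pairwise inner products have modulus at most $1/(2N)$. The Gram matrix of any $N+1$ of them is strictly diagonally dominant, hence invertible. This is impossible in dimension $N$.

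\medskip\noindent\emph{Proof of statement ii).}
Since $Wa+(R-a)\le N$, we can fix disjoint sets $B_1,\dots,B_W,V$ of computational basis vectors with $|B_v|=a$ and $|V|=R-a$. Write $\pi(B)$ for the uniform mixture over $B$.

There are fewer than $W$ programs of length at most $\log W-1$. For $s\ge1$, let $u_s$ be the least element of $\{1,\dots,W\}$ that none of them prints on input $z$ within $s$ steps. Let $e_s\ge1$ be the first time at which this sequence takes the value $u_s$. Define
\[
\rho_s=\Bigl(1-\frac1{4e_s}\Bigr)\pi(B_{u_s})+\frac1{4e_s}\,\pi(V),
\]
or $\rho_s=\pi(B_{u_s})$ if $V$ is empty. The sequence $u_s$ is nondecreasing, so $u_s,e_s,\rho_s$ have final values $u,e,\rho$.

The state $\rho$ has rank $R$, and $a$ of its eigenvalues are at least $3/(4a)>2^{-b}$. Thus $\rho\in\mathcal S_z$. It gives weight at least $3/4$ to $B_u$, so $u$ can be found by simulating any program for $\rho$. Therefore
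\[
\K(\rho\mid z)\ge\K(u\mid z)-O(1)\ge\log W-O(1).
\]

The copier works as follows. On input $k$ it sets $s=(r+2)k$ and measures its first copy in the computational basis. If the outcome lies in some $B_v$ with $v>u_s$, it outputs $\pi(B_v)^{\otimes(r+1)}$. Otherwise it outputs $\rho_s^{\otimes(r+1)}$.

If $s\ge e$, the output on $\rho^{\otimes r}$ is exactly $\rho^{\otimes(r+1)}$. If $s<e$, then $u>u_s$, and with probability at least $1-1/(4e)$ the output is $\pi(B_u)^{\otimes(r+1)}$. The error is then at most
\[
\frac1{4e}+\frac{r+1}{4e}<\frac1{4k}.
\]
This channel is rational and is computed from $(z,k)$. By Property~\ref{pr:model}, one fixed program implements it within $1/(2k)$.
\end{proof}

The two spectral parameters play different roles. Eigenvalues with a known lower bound divide the available dimension by $a$. Eigenvalues that are only known to be positive are worth only a subtraction, because successive candidates can share the same subspace $V$ with ever smaller weight.

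\begin{corollary}\label{cor:main}
Let $\rho$ be an $n$-qubit state with von Neumann entropy $S(\rho)$.
\begin{enumerate}
\item[i)] If $\rho$ has full rank, then $\K(\rho\otimes\rho\mid\rho)=\K(\rho\mid n)+O(1)$.
\item[ii)] $\K(\rho)\le\K(\rho\otimes\rho\mid\rho)+n-S(\rho)+O(\log(n+1))$. For every integer value of the entropy between $0$ and $n$, some state attains this up to $O(\log(n+1))$.
\item[iii)] For $n\ge2$, $\K(\rho)\le\K(\rho\otimes\rho\mid\rho)+n+\log n+2\log\log n+O(1)$. This is false in general if the term $2\log\log n$ is deleted.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main} with $r=1$ and $\tau=\rho$, and with $b=n+1$ unless stated otherwise.

i) Take $a=1$ and $R=N$, so that $W=1$. Conversely, a copier can read $n$ from its input size and prepare $\rho$ twice.

ii) Let $h=\lfloor S(\rho)\rfloor$. If $h<2$, take $a=R=1$. Otherwise take $a=R=2^{h-2}$, and let $w$ be the weight of $\rho$ outside its $a$ largest eigenvalues. Then $h\le S(\rho)\le1+\log a+wn$, so $w\ge1/n$. The $a$ largest eigenvalues are therefore at least $1/(nN)>2^{-2n}$. We may take $b=2n$, and $\log W=n-h+2$. Specifying $z$ costs $O(\log(n+1))$ bits. For sharpness, the state constructed above with $a=R=2^h$ has entropy $h$, and there $\log W=n-h$.

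iii) Take $a=R=1$ and prepend a self-delimiting code for $n$. For the last claim, let $U_y$ be the real rotation of the first qubit by the angle $1/m$, where $m$ has binary expansion $1y$. The states $U_y\ket x$, for nonempty strings $x$ and arbitrary strings $y$, are distinct. Each is copied by a program of length $|y|+O(1)$, which undoes $U_y$, copies the basis vector and rotates both copies.

Fix $L$ and consider all pairs with $|x|=n$, $2\le n\le L/2$ and $|y|=L-n-\lceil\log n\rceil$. An error term $n+\log n+O(1)$ would give all these states complexity at most $L+O(1)$. But their number is at least $2^L\sum_{2\le n\le L/2}1/(2n)$, which is not $O(2^L)$.
\end{proof}

\section{Cloning with heralded failure}\label{sec:herald}

We now allow the copier to fail, provided that it reports the failure.

\begin{definition}[Heralded complexity]
For $0<p\le1$, let $\K_p(\tau\mid\rho)$ be the least length of a program that, on every input $(k;\rho)$, outputs a flag qubit and a register as follows. Measuring the flag gives $1$ with probability at least $p$, and conditioned on this outcome the register is within distance $1/k$ of $\tau$.
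\end{definition}

Clearly $\K_p(\tau\mid\rho)\le\K(\tau\mid\rho)+O(1)$. The states copied by one program need no longer be nearly orthogonal, so the counting of Section~\ref{sec:main} and of~\cite{LFMPS} does not apply. The next lemma replaces it. For pure states it follows from~\cite{DG}.

\begin{lemma}\label{lem:herald}
Let $\cE$ be a completely positive, trace-nonincreasing map from $n$ to $2n$ qubits, and let $p>0$. At most $2^n$ states $\omega$ satisfy $\cE(\omega)=q\,\omega\otimes\omega$ for some $q\ge p$, which may depend on $\omega$. Any two distinct such states are at distance at least $2-1/p$.
\end{lemma}

\begin{theorem}\label{thm:herald}\leavevmode
\begin{enumerate}
\item[i)] For every rational $p\in(1/2,1]$ and every $n$-qubit state $\rho$,
\[
\K(\rho\mid n,p)\le\K_p(\rho\otimes\rho\mid\rho)+n+O(1).
\]
\item[ii)] For every integer $L\ge1$ there is a pure one-qubit state $\psi$ with
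\[
\K(\psi)\ge L-O(1),\qquad\K_{1/2}(\psi\otimes\psi\mid\psi)\le\K(L)+O(1).
\]
In particular, no total computable function of $\K_{1/2}(\psi\otimes\psi\mid\psi)$ bounds $\K(\psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of statement i).}
Let $t$ be a shortest heralded copier for $\rho$, and let $\cE_k$ be its successful branch at precision $k$. Let $\cF_j$ be the compact set of states $\omega$ such that, for all $k\le j$,
\[
\tr\cE_k(\omega)\ge p,\qquad D\Bigl(\frac{\cE_k(\omega)}{\tr\cE_k(\omega)},\,\omega\otimes\omega\Bigr)\le\frac1k .
\]
The set $\cF=\bigcap_j\cF_j$ contains $\rho$. Apply Lemma~\ref{lem:herald} to a limit point of the maps $\cE_k$. It shows that $\cF$ has at most $N$ elements, at mutual distances at least $g=2-1/p>0$.

Given $(t,n,p)$, search for an integer $j$ and $N$ open balls, with rational centres and radius $g/3$, that cover $\cF_j$. By Property~\ref{pr:search} the search is effective and ends. Use $n$ bits to name a ball that contains $\rho$. Its closure $\overline B$ meets $\cF$ only in $\rho$.

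On input $k$, search for $j$ and a rational state $\sigma$ such that all of $\cF_j\cap\overline B$ is at distance less than $1/(2k)$ from $\sigma$. This search ends for the same reason. Preparing $\sigma$ within $1/(2k)$ gives $\rho$ within $1/k$. The description consists of the $n$ bits followed by $t$.

\medskip\noindent\emph{Proof of statement ii).}
Run all classical programs of length less than $L$ on input $L$. Let $s_k$ be the largest of their halting times that is at most $k$, or $1$ if there is none. Let $s^*$ be the final value of $s_k$. From $s^*$ and $L$ one can find a string $x$ with $\K(x\mid L)\ge L$. Hence $\K(s^*\mid L)\ge L-O(1)$. Put
\[
\eta_s=2^{-4^s},\qquad c_s=\sqrt{1-\eta_s^2},\qquad\ket{\psi_s}=c_s\ket0+\eta_s\ket1,\qquad\psi=\psi_{s^*}.
\]
Each $\psi_s$ is isolated in this family, so $s^*$ can be found from any program for $\psi$. Thus $\K(\psi)\ge L-O(1)$.

On input $k$ the copier computes $s=s_k$ and uses the Duan--Guo machine for the pair $\ket0,\ket{\psi_s}$. With $q=1/(1+c_s)$, this is the linear map
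\[
\ket\phi\longmapsto\sqrt q\,\ket1\ket\phi\ket\phi+\sqrt{1-q}\,\ket{000},\qquad\ket\phi\in\{\ket0,\ket{\psi_s}\}.
\]
It is an isometry because $qc_s^2+1-q=c_s$. Since $s\le k$,
\[
q-\frac12\ge\frac{1-c_s}{4}\ge\frac{\eta_k^2}{8}\ge2\eta_k^4=2\eta_{k+1}.
\]
The copier implements the isometry within distance $\eta_{k+1}$.

If $s^*\le k$, then $\psi=\psi_s$. Otherwise $\psi$ is within $\eta_{k+1}$ of $\ket0$. In both cases $D(\psi,\phi)\le\eta_{k+1}$ for one member $\phi$ of the pair, and the actual output is within $2\eta_{k+1}$ of the ideal output on $\phi$. The flag therefore shows $1$ with probability at least $q-2\eta_{k+1}\ge1/2$.

Conditioning on an event of probability at least $1/2$ multiplies distances by at most $4$. So the conditional state is within $8\eta_{k+1}$ of $\phi\otimes\phi$, and within $10\eta_{k+1}\le1/k$ of $\psi\otimes\psi$. The copier needs only a description of $L$.

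For the last claim, let $F$ be a total computable function, which we may take to be nondecreasing, and put $L=F(m)+m$. For large $m$ the copier has length at most $m$, while $\K(\psi)>F(m)$.
\end{proof}

The term $n$ in statement i) is optimal, as a basis state $\ket x$ with $\K(x\mid n,p)\ge n$ shows. In statement ii) each program still copies at most two qubit states. However, the copier keeps replacing one of them by a candidate closer to the other, and the last replacement cannot be recognised. This resembles the gap found in~\cite{DSV} between the complexity of a computable sequence and that of its prefixes.

\section{Cloning with quantum side information}\label{sec:side}

Theorem~\ref{thm:main} allows arbitrary classical side information $x$. With a quantum state $\alpha$ in its place, the value of a copy changes completely. The upper bound below uses Jozsa's cancellation argument~\cite{Jozsa}. The lower bound for pure states uses the following theorem of Frankl and R\"odl~\cite{FR}, which Buhrman, Cleve and Wigderson~\cite{BCW} applied to quantum communication. \emph{There is $\gamma>0$ such that, whenever $4$ divides $N$, a subset of $\{\pm1\}^N$ with no two orthogonal vectors has at most $2^{(1-\gamma)N}$ elements.}

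\begin{theorem}\label{thm:side}\leavevmode
\begin{enumerate}
\item[i)] For every pure $n$-qubit state $\psi$ and every state $\alpha$,
\[
\K(\psi\mid\alpha)\le\K(\psi\otimes\psi\mid\psi\otimes\alpha)+5\cdot2^n+O(1).
\]
\item[ii)] For every $n\ge2$ there are pure states $\psi$ on $n$ qubits and $\alpha$ on $2^n$ qubits with $\K(\psi\otimes\psi\mid\psi\otimes\alpha)=O(1)$ and $\K(\psi\mid\alpha)\ge\gamma2^n-1$.
\item[iii)] For every $L$ there are rational diagonal states $\rho$ on one qubit and $\alpha$ on three qubits with $\K(\rho\otimes\rho\mid\rho\otimes\alpha)=O(1)$ and $\K(\rho\mid\alpha)\ge L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of statement i).}
By the usual volume argument, $5^{2N}$ closed balls of radius $1/2$ cover the unit sphere of $\mathbb C^N$. This is a first-order statement, so algebraic centres exist and can be found from $n$. No two unit vectors in the same ball are orthogonal. Fix a ball containing $\ket\psi$.

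Let $t$ be a shortest copier, with channels $T_k$. Let $\cF_j$ be the compact set of pairs $(\phi,\beta)$ such that $\phi$ is a pure state with a representative in the ball, $\beta$ has the size of $\alpha$, and
\[
D(T_k(\phi\otimes\beta),\phi\otimes\phi)\le1/k\qquad\text{for all }k\le j.
\]
Put $\cF=\bigcap_j\cF_j$, and let $J$ be a Stinespring isometry of a limit channel. Take $(\phi,\beta)\in\cF$ and $\ket v$ in the support of $\beta$. The output $\phi\otimes\phi$ is pure, so $J\ket\phi\ket v=\ket\phi\ket\phi\ket e$ for some $\ket e$. For any two such choices,
\[
\bracket\phi{\phi'}\bracket v{v'}=\bracket\phi{\phi'}^2\bracket e{e'}.
\]
Cancelling the nonzero factor $\bracket\phi{\phi'}$ shows that $\ket v\mapsto\ket\phi\ket e$ preserves inner products. It therefore extends to an isometry on the span of all the vectors $\ket v$. Extend it to a channel on the whole space and discard the last register. This gives one channel $\Lambda$ with $\Lambda(\beta)=\phi$ for all $(\phi,\beta)\in\cF$.

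On input $(k;\alpha)$, search for $j$ and a circuit $C$ such that $D(C(\beta),\phi)<1/k$ throughout $\cF_j$. Circuits approximate $\Lambda$, so the search ends by Property~\ref{pr:search}. Then apply $C$ to $\alpha$. Besides $t$, this program needs only $n$ and the index of the ball. These take $2N\log5+2\log n+O(1)\le5N+O(1)$ bits.

\medskip\noindent\emph{Proof of statement ii).}
For $x\in\{\pm1\}^N$ let $\ket{\psi_x}=N^{-1/2}\sum_ix_i\ket i$. Let $A$ be the $2^N\times2^N$ matrix with $A_{xy}=1$ if $x\perp y$ and $A_{xy}=0$ otherwise. The matrix $I+2^{-N}A$ is positive definite with unit diagonal. Let $\ket{\alpha_x}$ be the columns of its square root. These are unit vectors on $N$ qubits with algebraic entries.

For $x\ne y$ we have $\bracket{\alpha_x}{\alpha_y}\ne0$ exactly when $\bracket{\psi_x}{\psi_y}=0$. Hence the vectors $\ket{\psi_x}\ket{\alpha_x}$ are orthonormal. A fixed program reads $n$ from the input size $n+2^n$, measures $x$ and prepares $\psi_x\otimes\psi_x$.

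Now let $x\perp y$. No program computes both $\psi_x$ from $\alpha_x$ and $\psi_y$ from $\alpha_y$, since its limit channel would decrease their root fidelity from $2^{-N}$ to $0$. By the Frankl--R\"odl theorem, each program serves at most $2^{(1-\gamma)N}$ values of $x$. So $\ell=\max_x\K(\psi_x\mid\alpha_x)$ satisfies $2^{\ell+1}\ge2^{\gamma N}$.

\medskip\noindent\emph{Proof of statement iii).}
Let $\rho_\theta=\operatorname{diag}(1-\theta,\theta)$. Let $w_\theta\in\mathbb R^4$ be the diagonal of $\rho_\theta\otimes\rho_\theta$, and let $\pi=w_{1/2}$ be the uniform vector. For $d\in\mathbb R^4$ with zero coordinate sum, put
\[
u=2w_\theta-\pi+\theta d,\qquad v=2w_\theta-\pi-(1-\theta)d .
\]
These are probability vectors for $(\theta,d)$ in a neighbourhood of $(1/2,0)$. Let $\alpha_{\theta,d}$ be the diagonal state $\frac12(u\oplus v)$. It consists of a uniform bit and a two-bit sample, drawn from $u$ if the bit is $0$ and from $v$ if it is $1$.

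The copier measures $\rho_\theta$ and compares the outcome with the uniform bit. If they agree it outputs the sample, and otherwise it outputs two uniform bits. The output distribution is
\[
\tfrac12(1-\theta)u+\tfrac12\theta v+\tfrac12\pi=w_\theta .
\]
So one program copies the whole family.

Consider a program that computes $\rho_\theta$ from $\alpha_{\theta,d}$ for some parameters. Its limit channel gives linear functionals $\ell_0,\ell_1$ such that all these parameters are zeros of the polynomial
\[
P(\theta,d)=\ell_0(u)+\ell_1(v)-\theta .
\]
Suppose that $P$ vanishes identically. Then so does its part linear in $d$, which is $\theta\ell_0(d)-(1-\theta)\ell_1(d)$. Thus $\ell_0$ and $\ell_1$ vanish on vectors of sum zero and are constant on vectors of sum one. This makes $P$ a constant minus $\theta$, a contradiction.

Programs shorter than $L$ therefore succeed only on the zeros of finitely many nonzero polynomials. Some rational point of the neighbourhood avoids all of them.
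\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} answers the question of~\cite{LFMPS} up to an additive constant, in the worst case over each rank. Once $n$ is known, copying a state of full rank is exactly as hard as computing it. The saving can reach $n$ bits at rank one, and a given number of further copies does not raise this maximum.

The hypotheses cannot simply be dropped. Theorems~\ref{thm:herald} and~\ref{thm:side} show what happens when failure or quantum side information is allowed. The output must also be a product state. Indeed, a controlled-not gate turns every diagonal qubit $\rho$ into a state with both marginals equal to $\rho$, and these $\rho$ have unbounded complexity.

We have not determined the constant in the estimate $\Theta(2^n)$. Our lower bound uses $2^n$ qubits of side information, and we do not know the largest saving for pure states when only polynomially many are available. Copiers with a fixed, unheralded error are not treated here.

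\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:track}}

Consider the finitely many marks enumerated up to a given moment. For $i\ge0$, form a graph on the marks of level at least $i$ by joining two of them when their states are at distance at most $2^{-i}$. Call its components \emph{$i$-clusters}. They are computable. There is a single $0$-cluster, every $(i+1)$-cluster lies in an $i$-cluster, and existing clusters change only by growing and merging.

Two marks of level at least $i$ that are not joined are separated. This has two consequences:
\begin{enumerate}
\item[(A)] Marks in different $i$-clusters are separated.
\item[(B)] An $i$-cluster has diameter at most $2W2^{-i}$. Indeed, alternate vertices of a shortest path are pairwise separated, so such a path has at most $2W$ vertices.
\end{enumerate}

Algorithm~\ref{alg:track} places numbered tokens on marks.

\begin{center}
\begin{algorithm}[H]
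\caption{Following the limit states of an enumerable set of marks.}\label{alg:track}
\textbf{Input:} An enumeration of marks\;
\ForEach{new mark $(\sigma,j)$}{
 Update the clusters, and let $C_i$ be the $i$-cluster of $(\sigma,j)$ for $0\le i\le j$\;
 \If{$C_j$ holds no token}{
  \eIf{for some $i<j$ a token lies in $C_i$ on a mark of level exactly $i$}
  {Take the largest such $i$ and move the first such token to $(\sigma,j)$\;}
  {Place a new token on $(\sigma,j)$\;}
 }
}
\end{algorithm}
\end{center}

\emph{At most $W$ tokens are used.}
Define the \emph{slack} of a cluster as the largest size of a pairwise separated subset of it, minus the number of tokens in it. We show by induction that every slack is nonnegative. For the $0$-cluster, this is the claim.

When a mark is inserted, each $i$-cluster is a union of old $i$-clusters and possibly the new mark. By (A), its slack is at least the sum of their slacks. Insertion therefore preserves the invariant.

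Suppose next that $C_j$ holds no token. Then its slack is at least $1$. If $i<j$ and $C_i$ has no token on a mark of level exactly $i$, all its tokens lie in the $(i+1)$-clusters inside it. By (A), its slack is at least the sum of their slacks, and hence at least the slack of $C_{i+1}$.

If the algorithm moves a token from level $i$, the maximality of $i$ now shows that $C_{i+1},\dots,C_j$ all have slack at least $1$. These clusters gain one token, and no other count changes. If the algorithm places a new token, the same holds for $C_0,\dots,C_j$. In both cases the invariant is preserved.

\emph{Every limit state is followed by a token.}
Once a token lies on a mark $(\sigma,j)$, it stays in the $j$-cluster of that mark. By (B), all its later positions are within $2W2^{-j}$ of $\sigma$.

Let $(\sigma_i,j_i)$ be marks with $\sigma_i\to\tau$ and $j_i\to\infty$. After $(\sigma_i,j_i)$ is processed, some token lies on a mark of level at least $j_i$ within $2W2^{-j_i}$ of $\sigma_i$. One token does so for infinitely many $i$. Its levels are unbounded, and its positions converge to $\tau$.

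To compute $\tau$ within $1/k$, wait until this token reaches a level $j$ with $2W2^{-j}\le1/(2k)$. Then prepare the state of its mark within $1/(2k)$. The description is the number of the token, written with exactly $\lceil\log W\rceil$ bits, followed by $t$. It can be parsed because $W$ is computed from $y$.\qed

\subsection{Proof of Lemma~\ref{lem:fid}}

The Powers--St{\o}rmer inequality~\cite{PS} states that $\|\sqrt\omega-\sqrt{\omega'}\|_2^2\le\|\omega-\omega'\|_1$. With H\"older's inequality it gives, for all states $\omega,\omega',\nu$,
\[
|f(\omega,\nu)-f(\omega',\nu)|\le\|\sqrt\omega-\sqrt{\omega'}\|_2\,\|\sqrt\nu\|_2\le\sqrt{2D(\omega,\omega')}.
\]
Therefore
\[
f(\xi_1,\xi_2)\le f(T(\xi_1),T(\xi_2))\le f(\xi_1,\xi_2)\,f(\tau_1,\tau_2)+2\sqrt{2\varepsilon}.
\]
Since $D(\tau_1,\tau_2)^2\le2(1-f(\tau_1,\tau_2))$, we obtain $f(\xi_1,\xi_2)D(\tau_1,\tau_2)^2\le4\sqrt{2\varepsilon}\le6\sqrt\varepsilon$.\qed

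\subsection{Proof of Lemma~\ref{lem:herald}}

Suppose that $\omega_0,\dots,\omega_N$ are distinct and $\cE(\omega_i)=q_i\,\omega_i\otimes\omega_i$, with $0<q_0\le\dots\le q_N$. The span of the supports of $\omega_0,\dots,\omega_i$ cannot grow at every step, because the dimension is $N$. So for some $i\ge1$ and some $c>0$,
\[
\omega_i\le c\sum_{j<i}\omega_j .
\]
Apply $\cE$ a total of $m$ times, each time to the first register. Complete positivity preserves the inequality. Dividing by $q_i^m$ and using $q_j\le q_i$ gives
\[
\omega_i^{\otimes(m+1)}\le c\sum_{j<i}\omega_j^{\otimes(m+1)}\qquad\text{for all }m.
\]
As $m\to\infty$, state tomography gives tests that accept the left-hand state with probability tending to $1$, and each state on the right with probability tending to $0$. This is a contradiction, so there are at most $N$ such states.

Now take two distinct such states $\omega_1,\omega_2$, with $q_1,q_2\ge p$ and root fidelity $f<1$. Complete $\cE$ to a channel by sending the missing weight to one additional orthogonal state. Monotonicity of the fidelity and the arithmetic--geometric mean inequality give
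\[
f\le\sqrt{q_1q_2}\,f^2+\sqrt{(1-q_1)(1-q_2)}\le1-\frac{q_1+q_2}{2}(1-f^2)\le1-p(1-f^2).
\]
Hence $p(1+f)\le1$, and $D(\omega_1,\omega_2)\ge1-f\ge2-1/p$.\qed

\end{document}
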